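# CONTINUOUS SOLUTION PATHS FOR POSSIBLY SINGULAR SYSTEMS WHOSE JACOBIAN NEED NOT BE CONTINUOUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gay proved that a continuously differentiable system $f(x)=0$ satisfying a nondegeneracy condition can be solved by following a differential equation built from modified singular values. He also proved that the resulting zero depends continuously on the starting point if the Jacobian is locally Lipschitz. We remove all continuity assumptions on the Jacobian. Let $f$ be a continuous map between Banach spaces that is Fréchet differentiable wherever it is nonzero and satisfies Gay's condition at each point. Then his equation has a family of approximate solutions that depends continuously on the starting point and obeys his error bound to within any prescribed factor greater than one. Hence the zero set is contractible, and an isolated zero is unique. Exact solutions of the differential equation need not exist, and the result fails for Gâteaux derivatives, even in the plane. One consequence is Hadamard's global inverse theorem for Fréchet differentiable maps of Banach spaces whose derivatives have uniformly bounded inverses.

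## Contents

1. Introduction
2. Notation and Background
3. Descent Without Continuity of $J(x)$
4. Implications

References

## 1. Introduction

Suppose we wish to solve $f(x)=0$, where the Jacobian $J(x)=f'(x)$ may be singular. We would like conditions on $f(x)$ and $J(x)$, checked one point at a time, that tell us whether a solution exists, whether it is unique, and whether it can be chosen to vary continuously with the data.

Gay [1976] gave such a condition. For $f\in C^1$ it ensures that a modified Newton flow converges exponentially to a zero. For locally Lipschitz $J$ he showed that the limit is a continuous function of the starting point, so that the zeros form a connected set. In this paper we obtain both convergence and continuous dependence, in any Banach space, when $J(x)$ merely exists as a Fréchet derivative. The price is that our paths solve Gay's equation only approximately, and his bound is multiplied by a factor arbitrarily close to one. In $\mathbb R^n$ his existence theorem is recovered by passing to a limit.

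Section 2 recalls Gay's theorem and fixes our hypotheses. Section 3 contains the main theorem and examples that mark its limits. Section 4 applies it to inversion and to critical point theory.

The bare existence of a zero is known in this generality. Conditions like Gay's go back to Polyak [1963], and the variational principle of Ekeland [1974] yields a zero and a distance bound using only Gâteaux derivatives (see [Ekeland, 2011]; compare [Neuberger, 2007]). That argument treats one starting point at a time and gives no information on continuity or uniqueness.

Results on the shape of the solution set have required more regularity. Boumal, Criscitiello & Rebjock [2026] show that the minimizers of a $C^\infty$ Polyak–Łojasiewicz function on $\mathbb R^n$ form a contractible manifold, and they obtain a global normal form. Sontag [2026] weakens their inequality. Thoma, Shen & He [2026] prove connectedness for $C^1$ functions whose set of minimizers is bounded. In lower regularity, continuous descent is usually produced by the pseudogradient fields of Palais [1966]. This method extends to derivatives that are norm-to-weak* continuous [Ghoussoub & Preiss, 1989] and to Lipschitz functions whose convexified gradients avoid zero [Chang, 1981]. Under our hypotheses no such field need exist. The theory of the weak slope [Corvellec, Degiovanni & Marzocchi, 1993], [Katriel, 1994] covers continuous functions, but it takes local continuous descent as its hypothesis. We derive that hypothesis from a pointwise one, and we know of no earlier result that does so for Fréchet differentiable maps.

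Extension over successive skeleta and passage to a nerve are standard devices from selection theory [Michael, 1956]. The additional observation used here is as follows. If the boundary of a very small simplex is made to descend for long enough, it enters a convex set on which a single linearization of $f$ is accurate. The simplex can then be filled in there.

## 2. Notation and Background

Throughout, $X$ and $Y$ are real Banach spaces, $B(x,r)$ is an open ball, and conv denotes the convex hull. The distance to the empty set is $+\infty$. A path is *polygonal* if it is continuous and has finitely many affine pieces on each compact interval. Its derivative is always taken from the right.

For $X=Y=\mathbb R^n$ with the Euclidean norm, Gay forms a matrix $\hat J^+$ from the singular value decomposition of $J$. The reciprocal of each singular value $\sigma$ is replaced by a number $\hat\sigma^+\in[0,1/\epsilon]$, subject to further conditions that make $\hat J^+$ a Lipschitz function of $J$. One of his choices, which we use in our examples, is $\hat\sigma^+=\min\{\sigma/\epsilon^2,1/\sigma\}$. His nondegeneracy condition, with a constant $\theta>0$, and his differential equation are

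$$f(x)^TJ(x)\hat J^+(x)f(x)\ge\theta\|f(x)\|^2, \tag{1}$$

$$x(0)=x_0,\qquad x'(t)=-\hat J^+(x)f(x). \tag{2}$$

Theorems 23 and 28 of [Gay, 1976] may be combined as follows.

**(3) Theorem.** If $f\in C^1(\mathbb R^n)$ satisfies (1) everywhere, then (2) has a solution for each $x_0$. This solution tends to a zero $x^*$ of $f$, and

$$\|x(t)-x^*\|\le\frac{\|f(x_0)\|}{\theta\epsilon}\,e^{-\theta t}. \tag{4}$$

If $J$ is locally Lipschitz, then $x^*$ is a continuous function of $x_0$. ■

Now let $D\subset X$ be open, let $f:D\to Y$ be continuous, and put $Z=f^{-1}(0)$. Suppose $f$ has a Fréchet derivative $J(x)$ at each $x\in D\setminus Z$. In place of $\hat J^+f$ we allow any map $d:D\to X$, not necessarily even measurable, such that for fixed $\theta,\epsilon>0$

$$\|d(x)\|\le\|f(x)\|/\epsilon\qquad(x\in D), \tag{5a}$$

$$\lim_{t\downarrow0}\frac{\|f(x)-tJ(x)d(x)\|-\|f(x)\|}{t}\le-\theta\|f(x)\|\qquad(x\in D\setminus Z). \tag{5b}$$

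The limit exists by convexity. For $d=\hat J^+f$ in Euclidean space, (5a) is automatic and (5b) is exactly (1).

For $h>0$, an *$h$-solution* of $x'=-d(x)$ is a polygonal path in $D$ such that

$$x'(t)\in-\operatorname{conv}d\big(B(x(t),h)\cap D\big)+B(0,h)\quad\text{for all }t. \tag{6}$$

This is the approximate form of Krasovskii's notion of solution for a discontinuous equation (see [Hájek, 1979]).

We need one fact from general topology [Stone, 1948].

**(7) Theorem.** Every open cover of a metric space has a subordinate locally finite continuous partition of unity. It also has an open refinement such that, for each point, all members of the refinement containing that point lie in a single member of the original cover. ■

Finally, we say that a real function $G$ has a *convex model* at $p$ if there is a real convex function $\ell_p$ with $\ell_p(p)=G(p)$ and

$$G(y)=\ell_p(y)+o(\|y-p\|)\quad\text{as }y\to p. \tag{8}$$

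No relation is assumed between the models at different points.

## 3. Descent Without Continuity of $J(x)$

We first work in an abstract setting. Let $U$ be an open subset of a Banach space $E$. Let $G:U\to\mathbb R$ be continuous and have a convex model at every point. Fix $0<c_0<c_1$, and let $W:U\to E$ be any map with

$$\limsup_{t\downarrow0}\frac{G(p+tW(p))-G(p)}{t}\le-c_1\qquad(p\in U). \tag{9}$$

Let $\delta:U\to(0,1]$ be a continuous function such that each ball $B(y,\delta(y))$ lies in $U$ and $W$ is bounded on it. For $0<\lambda\le1$ define the bounded convex sets

$$V_\lambda(y)=\operatorname{conv}W\big(B(y,\lambda\delta(y))\big)+B(0,\lambda\delta(y)). \tag{10}$$

For each $p$ and $\lambda$ there are a ball $N\subset U$ about $p$, a bounded convex set $C$, and $\eta>0$ such that

$$V_{\lambda/2}(y)\subset C\quad\text{and}\quad C+B(0,\eta)\subset V_\lambda(y)\qquad(y\in N). \tag{11}$$

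Indeed, take $C=V_{2\lambda/3}(p)$ and $\eta=\lambda\delta(p)/6$. Then take $N$ of radius at most $\lambda\delta(p)/10$ and so small that $|\delta-\delta(p)|\le\delta(p)/10$ on it.

A polygonal path $y(t)$ in $U$, defined on an interval starting at $0$, is *$(c,\lambda)$-admissible from $(y_0,s)$* if

$$y(0)=y_0,\qquad G(y(t))<s-ct,\qquad y'(t)\in V_\lambda(y(t)) \tag{12}$$

throughout the interval. The last condition is omitted at a right endpoint. *Admissible* alone means $(c_0,1)$-admissible. If $c\ge c_0$, then a $(c,\lambda)$-admissible path is admissible.

To keep paths away from the boundary of $U$, we suppose given an open set $\Omega\subset\{(y,s)\in U\times\mathbb R:G(y)<s\}$ with two properties:

(13a) If $(y,s)\in\Omega$ and $G(y)<s'\le s$, then $(y,s')\in\Omega$.

(13b) An admissible path from $(y_0,s)\in\Omega$ satisfies $(y(t),s-c_0t)\in\Omega$ throughout. If its domain is $[0,T)$ with $T<\infty$, it has a limit in $U$ as $t\to T$.

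The following lemma is the heart of the argument.

**(14) Lemma.** Let $c_0\le c<c_1$ and $0<\lambda\le1$. Let $K$ be a finite simplicial complex and $(\varphi,s):K\to\Omega$ a continuous map. Then there is a continuous $H:K\times[0,1]\to U$ such that each $H(\xi,\cdot)$ is $(c,\lambda)$-admissible from $(\varphi(\xi),s(\xi))$.

*Proof.* We use induction on $k=\dim K$, for all $c$ and $\lambda$ at once. The empty complex, with $k=-1$, is trivial. Let $k\ge0$. Fix $c'\in(c,c_1)$, put $\nu=(c'-c)/5$, and choose $a>0$ with $G\circ\varphi+a<s$ on $K$.

*Local data.* For each $p\in U$ choose $N,C,\eta$ as in (11), shrinking $N$ so that $G$ oscillates by less than $a/2$ on it. Let $m>0$ bound the norms of the elements of $C$. By (8) and (9) we may choose $r\in(0,1]$ so small that $cr<a/2$, the radius of $N$ exceeds $2mr$, and

$$|G-\ell_p|\le\nu r\ \text{ on }B(p,2mr),\qquad G(p+rW(p))<G(p)-c'r.$$

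Next choose $0<\rho<\min\{mr,\eta r/2\}$ such that $|G-G(p)|<\nu r$ on $B(p,\rho)$. We attach the subscript $p$ to these objects when necessary. The set

$$A_p=\{z\in B(p,\rho)+rC:\ \ell_p(z)<G(p)-c'r+3\nu r\}$$

is convex, lies in $B(p,2mr)$, and contains $p+rW(p)$. If $y\in B(p,\rho)$ and $z\in A_p$, then

$$G(z)<G(p)-c'r+4\nu r<G(y)-cr,\qquad\frac{z-y}{r}\in C+B(0,\eta). \tag{15}$$

Consider any path $q$ on $[0,1]$ that is $(c',\lambda/2)$-admissible from $(y,G(y)+\beta)$, where $y\in B(p,\rho)$ and $0<\beta\le\nu r$. While it is in $N$, its velocity lies in $C$. It therefore stays in $B(p,2mr)$ up to time $r$. Moreover,

$$\ell_p(q(r))\le G(q(r))+\nu r<G(y)+\beta-c'r+\nu r<G(p)-c'r+3\nu r.$$

Consequently

$$q(t)\in N\cap(y+tC)\quad(0\le t\le r),\qquad q(r)\in A_p. \tag{16}$$

Define

$$\tau_0(y)=\tfrac12\sup_{p\in U}\min\{r_p,\ \rho_p-\|y-p\|\}.$$

This function is Lipschitz and positive on $U$. The open sets $O_p=\{y\in B(p,\rho_p):\tau_0(y)<r_p\}$ cover $U$.

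Call $(\tau,z)$ a *step from $y$* if $\tau\ge\tau_0(y)$, if $G(z)<G(y)-c\tau$, and if the affine path from $y$ to $z$ on $[0,\tau]$ is $(c,\lambda)$-admissible from $(y,G(y)+a)$. For $y\in O_p$ it is sufficient that

$$\tau_0(y)\le\tau\le r,\quad z\in N,\quad G(z)<G(y)-c\tau,\quad\frac{z-y}{\tau}\in C+B(0,\eta). \tag{17}$$

Indeed, the segment then lies in $N$, so (11) gives the velocity condition. Along the segment we also have $G<G(y)+a/2<G(y)+a-ct$.

*A continuous choice of steps.* Let $\psi:K\to U$ be any continuous map such that $(\psi,G\circ\psi+a)$ takes values in $\Omega$. We claim that a step $(\tau(\xi),z(\xi))$ from $\psi(\xi)$ can be chosen continuously in $\xi$.

Cover $\psi(K)$ by finitely many sets $O_p$, and let $\eta_*$ be the least of the corresponding numbers $\eta_p$. Put $\tau_*=\min_K\tau_0\circ\psi$ and $\beta=\min\{a,\nu\tau_*\}$. Subdivide $K$ so finely that for each closed simplex $\Delta$:

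- $\psi(\Delta)$ lies in one of the chosen sets $O_p$, which we assign to $\Delta$;
- $\psi(\Delta)$ has diameter less than $\eta_*\tau_*$;
- $G\circ\psi$ oscillates by less than $\beta$ on $\Delta$.

Every assigned $p$ has $r_p>\tau_*$, so $\beta\le\nu r_p$.

Let $L$ be the $(k-1)$-skeleton of the subdivision. By (13a) and the induction hypothesis, there is a continuous $Q:L\times[0,1]\to U$ such that $Q(\zeta,\cdot)$ is $(c',\lambda/2)$-admissible from $(\psi(\zeta),G(\psi(\zeta))+\beta)$.

Suppose that $O_p$ is assigned to $\Delta$, that $\xi\in\Delta$ and $\zeta\in\Delta\cap L$, and that $\tau_0(\psi(\xi))\le\tau\le r_p$. Then $(\tau,Q(\zeta,\tau))$ is a step from $\psi(\xi)$. To verify (17), note that $\beta\le\nu\tau$, and hence

$$G(Q(\zeta,\tau))<G(\psi(\xi))+2\beta-c'\tau<G(\psi(\xi))-c\tau.$$

The remaining conditions follow from (16) and $\|\psi(\xi)-\psi(\zeta)\|<\eta_p\tau$.

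For $\zeta\in L$ we choose $\tau=\tau_0(\psi(\zeta))$ and $z=Q(\zeta,\tau)$. Now let $\Delta$ be a $k$-simplex with barycenter $b$ and assigned set $O_p$. If $k=0$, choose $(\tau,z)=(r,p+rW(p))$, which is a step by (15). Otherwise write $\xi=b+u(\zeta-b)$ with $\zeta\in\partial\Delta$ and $0\le u\le1$, and set

$$\begin{aligned}
\tau&=(2u-1)\tau_0(\psi(\xi))+(2-2u)r,& z&=Q(\zeta,\tau)&&\text{if }u\ge\tfrac12,\\
\tau&=r,& z&=2u\,Q(\zeta,r)+(1-2u)(p+rW(p))&&\text{if }u\le\tfrac12.
\end{aligned}$$

The first line gives a step by the preceding paragraph. In the second line, $z\in A_p$ by (16) and convexity, so (15) shows that it also gives a step. The two lines agree at $u=1/2$. The value at $u=0$ is independent of $\zeta$, and the value at $u=1$ is the one already chosen on $L$. This proves the claim.

*Iteration.* Start with $\psi_0=\varphi$ and $t_0=0$. Given $\psi_j$, choose continuous steps $(\tau,z)$ from it, and put $\psi_{j+1}=z$ and $t_{j+1}=t_j+\tau$. By (13), the map $(\psi_j,G\circ\psi_j+a)$ takes values in $\Omega$ for every $j$, so the process continues indefinitely. The subdivision changes with $j$, but the function $\tau_0$ does not.

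Let $H(\xi,\cdot)$ interpolate linearly between the values $\psi_j(\xi)$ at the times $t_j(\xi)$. Since $G\circ\psi_j\le G\circ\varphi-ct_j$, we have

$$G(H(\xi,t))<G(\varphi(\xi))+a-ct<s(\xi)-ct.$$

Thus this path is $(c,\lambda)$-admissible.

Suppose $t_j(\xi)$ were bounded for some $\xi$. By (13b), $\psi_j(\xi)$ would converge in $U$. The increments $t_{j+1}(\xi)-t_j(\xi)\ge\tau_0(\psi_j(\xi))$ would then be bounded away from zero, a contradiction. Hence the increasing open sets $\{t_j>1\}$ cover $K$, and by compactness one of them equals $K$. On $K\times[0,1]$ the map $H$ therefore involves only finitely many continuous steps, and it is continuous. ■

We next pass from finite complexes to all of $\Omega$.

**(18) Lemma.** There is a continuous $H:\Omega\times[0,\infty)\to U$ such that $H(\omega,\cdot)$ is admissible from $\omega$ for every $\omega\in\Omega$.

*Proof.* It suffices to construct $H$ for $0\le t\le1$. By (13b) we can then restart at each integer time.

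*Reduction to a nerve.* Cover $\Omega$ by convex sets $N\times I\subset\Omega$, where $I$ is an open interval and $N$ is a ball satisfying (11) with $\lambda=1$. Take a refinement as in Theorem (7). For each $\omega=(y_\omega,s_\omega)\in\Omega$, choose a member $P_\omega$ of the refinement that contains $\omega$. Choose $\tau_\omega>0$ so small that

$$\omega^+=(z_\omega,\ s_\omega-2c_0\tau_\omega)\in P_\omega,\qquad\text{where }z_\omega=y_\omega+\tau_\omega W(y_\omega).$$

Let $O_\omega\subset P_\omega$ be an open neighborhood of $\omega$ whose points $(y,s)$ satisfy

$$s>s_\omega-c_0\tau_\omega,\qquad(z_\omega-y)/\tau_\omega\in V_{1/2}(y_\omega).$$

Let $\mathcal N$ be the nerve of the cover $\{O_\omega\}$. Its simplices correspond to the finite sets of indices whose sets $O_\omega$ have a common point. Extend $\omega\mapsto\omega^+$ and $\omega\mapsto\tau_\omega$ affinely over each simplex, obtaining maps $\Phi=(\bar z,\bar s)$ and $\bar\tau$ on $\mathcal N$.

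Let $\xi$ lie in a simplex of $\mathcal N$, and let $(y,s)\in O_\omega$ for all of its vertices $\omega$. All the corresponding $P_\omega$ lie in one set $N\times I$. Thus the segment from $(y,s)$ to $\Phi(\xi)$ lies in $N\times I\subset\Omega$. We also have $\bar s(\xi)<s-c_0\bar\tau(\xi)$. The vector $(\bar z(\xi)-y)/\bar\tau(\xi)$ is a convex combination of the vectors $(z_\omega-y)/\tau_\omega$, so it belongs to the set $C$ associated with $N$. It follows that the affine path from $y$ to $\bar z(\xi)$ on $[0,\bar\tau(\xi)]$ is admissible from $(y,s)$. It remains admissible when followed by any admissible path from $\Phi(\xi)$.

*Paths over the nerve.* We construct maps $\pi:\mathcal N\to\mathcal N$ and $Q:\mathcal N\times[0,1]\to U$, continuous over each closed simplex. The map $\pi$ will send each closed simplex into itself, and $Q(\xi,\cdot)$ will be admissible from $\Phi(\pi(\xi))$.

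On vertices let $\pi$ be the identity, and obtain $Q$ from Lemma (14). Suppose both maps are defined on the boundary of a simplex $\Delta$. Write $\xi=b+u(\zeta-b)$ as before, and put

$$\begin{aligned}
\pi(\xi)&=\pi(\zeta),&T(\xi)&=2u-1,&\Psi(\xi)&=\big(Q(\zeta,T(\xi)),\ \bar s(\pi(\zeta))-c_0T(\xi)\big)&&\text{if }u\ge\tfrac12,\\
\pi(\xi)&=b+2u(\pi(\zeta)-b),&T(\xi)&=0,&\Psi(\xi)&=\Phi(\pi(\xi))&&\text{if }u\le\tfrac12.
\end{aligned}$$

The map $\Psi$ is continuous, and it takes values in $\Omega$ by (13b). Lemma (14) gives a continuous family $\tilde Q(\xi,\cdot)$ of admissible paths from $\Psi(\xi)$. Set

$$Q(\xi,t)=Q(\zeta,t)\ \text{ for }t<T(\xi),\qquad Q(\xi,t)=\tilde Q(\xi,t-T(\xi))\ \text{ for }t\ge T(\xi).$$

The pieces match, and $T=1$ on $\partial\Delta$, so this is a continuous extension of the required kind. Induction over the skeleta defines $\pi$ and $Q$ on all of $\mathcal N$.

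*Conclusion.* A locally finite partition of unity subordinate to $\{O_\omega\}$ gives the barycentric coordinates of a map $\alpha:\Omega\to\mathcal N$. Locally, $\alpha$ is a continuous map into a finite subcomplex. Given $(y,s)\in\Omega$, put $\xi=\alpha(y,s)$. Travel affinely from $y$ to $\bar z(\pi(\xi))$ in time $\bar\tau(\pi(\xi))$, and then follow $Q(\xi,\cdot)$. The point $\pi(\xi)$ lies in a simplex all of whose vertices satisfy $(y,s)\in O_\omega$, so this path is admissible. Its restriction to $[0,1]$ depends continuously on $(y,s)$. ■

We can now prove our main theorem. For $\gamma>0$ let

$$D_\gamma=\Big\{x_0\in D:\ (1+\gamma)\frac{\|f(x_0)\|}{\theta\epsilon}<\operatorname{dist}(x_0,X\setminus D)\Big\}.$$

This set is open and contains $Z$. If $D=X$, then $D_\gamma=X$.

**(19) Theorem.** Let $f:D\to Y$ be continuous on $D$ and Fréchet differentiable at every point of $D\setminus Z$. Suppose (5) holds. For each $\gamma>0$ there is a continuous map $x:[0,\infty]\times D_\gamma\to D$ with the following properties.

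(a) $x(0,x_0)=x_0$, and $x^*(x_0)=x(\infty,x_0)$ is a zero of $f$.

(b) If $x_0\in Z$, the path $x(\cdot,x_0)$ is constant. Otherwise it is an $h$-solution of $x'=-d(x)$ on $[0,\infty)$, with $h=\gamma\|f(x_0)\|/\epsilon$.

(c) For all $t\ge0$,

$$\|f(x(t,x_0))\|\le(1+\gamma)\|f(x_0)\|e^{-\theta t}, \tag{20}$$

$$\|x(t,x_0)-x^*(x_0)\|\le(1+\gamma)\frac{\|f(x_0)\|}{\theta\epsilon}e^{-\theta t}. \tag{21}$$

*Proof.* Let $\mu=(1+\gamma)^{1/4}$. Give $E=X\times\mathbb R$ the maximum norm, and on $U=D\times\mathbb R$ put

$$G(x,b)=\max\{\ln\|f(x)\|,\ b\},\qquad W(x,b)=(-\mu d(x),\,-\mu\theta),$$

with $\ln0=-\infty$. Take $c_0=\theta$ and $c_1=\mu\theta$.

The function $G$ is finite and continuous. Near a point with $f(x)=0$ it equals $b$, so (8) and (9) hold there. If $f(x)\ne0$, Fréchet differentiability gives

$$\ln\|f(x+v)\|=\ln\|f(x)\|+\frac{\|f(x)+J(x)v\|}{\|f(x)\|}-1+o(\|v\|).$$

Apart from the remainder, the right side is convex in $v$. Its maximum with the second coordinate is a convex model for $G$. Taking $v=-t\mu d(x)$ and using (5b), we obtain (9).

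Let $\delta_1(y)$ be the supremum of the radii $r\le1$ such that $B(y,r)\subset U$ and $G$ oscillates by at most $\ln\mu$ on $B(y,r)$. This function is positive and 1-Lipschitz. Put

$$\delta(y)=\min\{\delta_1(y),\ (\mu-1)e^{G(y)}/\epsilon\}.$$

For $y=(x,b)$, (5a) gives $\|d\|\le\mu e^{G(y)}/\epsilon$ on $B(x,\delta(y))$. In particular, $W$ is bounded on $B(y,\delta(y))$.

The $X$-component $w$ of any vector in $V_1(y)$ is at distance less than $\delta(y)$ from $-\mu\bar d$ for some $\bar d\in\operatorname{conv}d(B(x,\delta(y)))$. Since $\mu^2+\mu-1\le\mu^3$, we obtain

$$\|w\|\le\mu^3e^{G(y)}/\epsilon,\qquad\|w+\bar d\|<(\mu^2-1)e^{G(y)}/\epsilon. \tag{22}$$

The other component has absolute value at most $\mu\theta+1$. Now let

$$\Omega=\{(x,b,s)\in U\times\mathbb R:\ G(x,b)<s,\ \ \mu^3e^s/(\theta\epsilon)<\operatorname{dist}(x,X\setminus D)\}. \tag{23}$$

This set is open and satisfies (13a). Along an admissible path from $(x_0,b_0,s)\in\Omega$, (22) gives $\|x'(t)\|\le\mu^3e^{s-\theta t}/\epsilon$. Hence

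$$\|x(t)-x_0\|\le\mu^3(e^s-e^{s-\theta t})/(\theta\epsilon).$$

Thus the second inequality in (23) persists with $s-\theta t$ in place of $s$. The path is Lipschitz, and $x(t)$ stays in a closed ball contained in $D$. By completeness, (13b) holds.

For $x_0\in D_\gamma\setminus Z$, the point $(x_0,\ \ln\|f(x_0)\|,\ \ln(\mu\|f(x_0)\|))$ belongs to $\Omega$. Let $x(t,x_0)$ be the $X$-component of the path that Lemma (18) assigns to it. Along this path

$$e^{G}<\mu\|f(x_0)\|e^{-\theta t},$$

which proves (20). By (22), its speed is at most $(1+\gamma)\|f(x_0)\|e^{-\theta t}/\epsilon$. It therefore has a limit $x^*(x_0)\in D$ satisfying (21), and this limit is a zero by (20).

Since $\mu(\mu^2-1)\le\mu^4-1=\gamma$, both $\delta$ and the second bound in (22) are at most $\gamma\|f(x_0)\|/\epsilon$ along the path. This proves (6).

For $x_0\in Z$ use the constant path. By Lemma (18) and the locally uniform convergence in (21), the map $x$ is continuous on $[0,\infty]\times(D_\gamma\setminus Z)$. Continuity at points with $x_0\in Z$ follows from the bound $\|x(t,x_0)-x_0\|\le(1+\gamma)\|f(x_0)\|/(\theta\epsilon)$, which holds for all $t$ and $x_0$. ■

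**(24) Corollary.** If the hypotheses of Theorem (19) hold with $D=X$, then $Z$ is a strong deformation retract of $X$. In particular, it is nonempty and contractible. If some zero is isolated, it is the only zero. This occurs, for instance, if $f$ has a Fréchet derivative that is bounded below at some zero.

*Proof.* The map $x$ is the required deformation. A connected set with an isolated point consists of that point. ■

The set $Z$ need not be a manifold, as the distance to a closed convex subset of $\mathbb R^n$ shows. The next corollary recovers the existence theorem of Gay, with his constant and in semilocal form.

**(25) Corollary.** In Theorem (19) let $X=\mathbb R^n$, and suppose the closed ball of radius $\|f(x_0)\|/(\theta\epsilon)$ about $x_0$ lies in $D$. Then there is a Lipschitz path from $x_0$ that tends to a zero $x^*$, satisfies (4), and for almost every $t$ satisfies

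$$x'(t)\in-\bigcap_{h>0}\overline{\operatorname{conv}}\ d\big(B(x(t),h)\cap D\big).$$

If $d$ is continuous, this path is a classical solution of $x'=-d(x)$.

*Proof.* We may assume $f(x_0)\ne0$. For small $\gamma$ we have $x_0\in D_\gamma$, and the corresponding paths are uniformly bounded and uniformly Lipschitz. Along a sequence $\gamma\to0$ they converge locally uniformly, and their endpoints converge. The bounds (20) and (21) pass to the limit.

Fix $t$ and $h>0$. For small $\tau>0$, (6) shows that the velocities of the approximating paths on $[t,t+\tau]$ lie within $o(1)$ of the convex set $-\operatorname{conv}d(B(x(t),h)\cap D)$. Hence $(x(t+\tau)-x(t))/\tau$ lies in the closure of that set. Now let $\tau\to0$ at a point of differentiability. If $d$ is continuous, the intersection reduces to $\{d(x(t))\}$, and integration gives the last assertion. ■

Three examples in the plane explain the form of the theorem.

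**(26) Example: exact solutions need not exist.** Let $f(x)=(x_1+\psi(x_2),0)$, where $\psi(s)=s+2s^2\sin(1/s)$ and $\psi(0)=0$. This map is differentiable everywhere, and (1) holds with $\theta=\epsilon=1$. The second component of (2) is

$$x_2'=-f_1(x)\,\frac{\psi'(x_2)}{1+\psi'(x_2)^2}.$$

Suppose an absolutely continuous solution starts at $(1,0)$. Then $f_1>0$ for a short time. On each side of $0$, and arbitrarily near it, there are intervals where $\psi'>0$ and intervals where $\psi'<0$. The coordinate $x_2$ cannot cross an interval against the sign of its velocity, so it remains $0$. But $\psi'(0)=1$ then gives $x_2'=-f_1/2\ne0$, a contradiction.

**(27) Example: a continuous descent field need not exist.** Identify the plane with $\mathbb C$. Let $\chi$ be a smooth real function equal to $1$ near $0$ and to $0$ near $1$. On the disjoint discs $B(2^{-j},4^{-j})$, $j\ge2$, put

$$F(z)=2^{-j}+(z-2^{-j})\exp\big(i\pi\chi(4^j|z-2^{-j}|)\big),$$

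and put $F(z)=z$ elsewhere. Since $F(z)-z=O(|z|^2)$, the map $f=F-1$ is differentiable everywhere, with $J(0)=I$. The twists are scaled copies of one diffeomorphism, so $J$ and $J^{-1}$ are bounded. Thus (1) holds with $\theta=1$ for small $\epsilon$.

However, $J(2^{-j})=-I$, so the gradients of $\|f\|$ at these points tend to the negative of its gradient at $0$. No field $d$ that is continuous at $0$ can satisfy (5b). For the same reason, the convexified gradient of $\|f\|$ at $0$ contains zero.

**(28) Example: Gâteaux differentiability does not suffice.** Choose a smooth function $\beta$ supported in $[1,3]$ such that $\beta'<0$ exactly on an interval $(u_1,u_2)$, with $\beta(u_1)=1$ and $\beta(u_2)=-1$. By compactness there is $k\in(0,1/24]$ such that $-2k\le\beta'(u)<0$ implies $|\beta(u)|>3/4$. For $x>0$ let $w(x)=kx^2/(1+x)$, so that $0<w/x<k$ and $0<w'<k$. Define

$$g(x,y)=\begin{cases}1+y+x\,\beta(y/w(x))&\text{if }x>0,\\ 1+y&\text{if }x\le0.\end{cases}$$

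This function is continuous, and it is smooth away from the origin. It differs from $1+y$ only in the horn $\{x>0,\ w(x)\le y\le3w(x)\}$. Each line through the origin misses the horn near the origin. Hence $g$ has the Gâteaux gradient $(0,1)$ there.

In the horn, with $u=y/w$, we have

$$g_y=1+x\beta'(u)/w,\qquad g_x=\beta(u)-uw'(g_y-1).$$

If $|g_y|<1$, then $-2k<\beta'(u)<0$, and therefore $|g_x|\ge3/4-6k\ge1/2$. Thus $\|\nabla g\|\ge1/2$ everywhere, and $f=(g,0)$ satisfies (1) with $\theta=1$ and $\epsilon=1/2$.

The zeros outside the horn form the line $y=-1$. There are also zeros inside the horn, since $g(x,u_2w(x))$ runs from $1$ to $-\infty$. The zero set is therefore disconnected. So Theorem (19) fails if Fréchet differentiability is weakened to Gâteaux differentiability at even one point.

## 4. Implications

The construction in Section 3 is not an algorithm, since its step lengths depend on the unknown remainders in (8). Its use is to show that pointwise information about a derivative already implies uniqueness and stability statements.

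For instance, let $\phi:X\to\mathbb R$ be Fréchet differentiable and bounded below. Suppose it satisfies the Polyak–Łojasiewicz inequality $\|\phi'\|^2\ge2m(\phi-\inf\phi)$ with $m>0$. Then $f=(\phi-\inf\phi)^{1/2}$ has $\|f'\|\ge(m/2)^{1/2}$ off its zero set. Hence (5) can be satisfied with $\theta=1$ and any positive $\epsilon<(m/2)^{1/2}$. By Corollary (24), the minimizers of $\phi$ form a nonempty contractible set.

Solutions can also be chosen to depend continuously on the right-hand side. For linear maps this is the theorem of Bartle & Graves [1952]. The last assertion below is Hadamard's theorem, which is classical for $C^1$ maps. For differentiable maps of $\mathbb R^n$, it follows from the local inversion theorem for such maps (see [Saint Raymond, 2002]), whose proofs rely on finite dimension.

**(29) Theorem.** Let $f:X\to Y$ be Fréchet differentiable everywhere, and let $M>0$. Suppose that for all $x\in X$ and $v\in Y$ the equation $J(x)u=v$ has a solution with $\|u\|\le M\|v\|$. Then for each $M'>M$ there is a continuous $S:X\times Y\to X$ with

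$$f(S(x,v))=v,\qquad\|S(x,v)-x\|\le M'\|f(x)-v\|.$$

If every $J(x)$ is also injective, then $f$ is a homeomorphism onto $Y$, and $f^{-1}$ is $M$-Lipschitz.

*Proof.* Choose $M_1\in(M,M')$, and then $\Lambda>M_1$ with $M_1/(1-M_1/\Lambda)\le M'$. Give $X\times Y$ the norm $\max\{\|x\|,\Lambda\|v\|\}$, and let $F(x,v)=f(x)-v$. Take $d(x,v)=(u,0)$, where $J(x)u=F(x,v)$ and $\|u\|\le M\|F(x,v)\|$. Then (5) holds for $F$ with $\theta=1$ and $\epsilon=1/M$.

Theorem (19) provides a continuously varying zero $(T(x,v),v^*)$ of $F$ within distance $M_1\|F(x,v)\|$ of $(x,v)$. Since $v^*=f(T(x,v))$, this means that

$$\|T(x,v)-x\|\le M_1\|f(x)-v\|,\qquad\|f(T(x,v))-v\|\le\frac{M_1}{\Lambda}\|f(x)-v\|.$$

The iterates $x_0=x$, $x_{j+1}=T(x_j,v)$ therefore converge locally uniformly in $(x,v)$. Their limit $S(x,v)$ has the stated properties.

If every $J(x)$ is injective, then every $J(x)$ is bounded below. By Corollary (24), $f-v$ has exactly one zero for each $v$. Thus $S(x,v)=f^{-1}(v)$, and letting $M'\downarrow M$ gives the Lipschitz bound. ■

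Finally, we identify the weak slope of a differentiable function. For continuous $g:D\to\mathbb R$, the *weak slope* $|dg|(x)$ is the supremum of the numbers $\sigma\ge0$ for which there are $\rho>0$ and a continuous $P:B(x,\rho)\times[0,\rho]\to D$ with

$$\|P(y,t)-y\|\le t,\qquad g(P(y,t))\le g(y)-\sigma t.$$

**(30) Theorem.** If $g$ is Fréchet differentiable throughout the open set $D\subset X$, then for every $x\in D$

$$|dg|(x)=\lim_{\rho\downarrow0}\ \inf_{y\in B(x,\rho)}\|g'(y)\|.$$

*Proof.* A map $P$ as above forces $\|g'\|\ge\sigma$ on $B(x,\rho)$. So the left side is at most the right.

Conversely, suppose $\|g'\|>\kappa>0$ on a ball $B(x,R)$, which we may take as $D$. Put $h=\kappa R/2$ and $f=\max\{g-g(x)+h,0\}$. Choose unit vectors $u(y)$ with $g'(y)u(y)\ge\kappa$. Then $d=fu/\kappa$ satisfies (5) with $\theta=1$ and $\epsilon=\kappa$.

Use the construction in the proof of Theorem (19), with $1<\mu^3<2$, and fix $0<\eta<1/2$. For $y$ near $x$ and small $t>0$, the point $(y,\ \ln f(y),\ \ln f(y)+\eta t)$ lies in the set (23). Let $P(y,t)$ be the $X$-component, at time $t$, of the path that Lemma (18) assigns to this point. Put $P(y,0)=y$. By (12) and (22),

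$$f(P(y,t))\le f(y)e^{-(1-\eta)t},\qquad\|P(y,t)-y\|\le\mu^3f(y)e^{\eta t}t/\kappa.$$

In particular, $P$ is continuous at $t=0$ as well. Since $f(x)=h$, for $y$ sufficiently near $x$ and $t$ sufficiently small we have

$$g(y)-g(P(y,t))\ge f(y)-f(P(y,t))\ge(1-2\eta)ht,\qquad\|P(y,t)-y\|\le\mu^4ht/\kappa.$$

Rescaling $t$ gives $|dg|(x)\ge(1-2\eta)\kappa/\mu^4$. Now let $\eta\downarrow0$ and $\mu\downarrow1$. ■

The minimax theory of [Corvellec, Degiovanni & Marzocchi, 1993] produces points of small weak slope. For a Fréchet differentiable function, Theorem (30) shows that there are points arbitrarily near them at which the derivative itself is small.
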